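Claude

*Autonomous unpublished manuscript*

UDC 519.8

MATHEMATICS

# ON THE CONVERGENCE OF DEM'YANOV'S METHOD FOR SADDLE POINTS: A SHORT PROOF AND A COUNTEREXAMPLE

**1°. Formulation of the problem.** In [1], Dem'yanov proposed a method for finding a saddle point on a product of strictly convex compact sets, and announced its convergence ([1], Theorem 4). The method moves toward the solution of a linearized problem, which in [1] is taken to be unique at every point. For this and related questions see [2–9].

We prove that theorem from one elementary inequality. The function is twice continuously differentiable and concave-convex. Uniqueness in the linearized problem is needed at only one limit point of the iterates, and strict convexity is not otherwise used. In 4° we show that uniqueness does not follow from strict convexity, and that without it the theorem is false.

Let $\Omega_X\subset E_n$ and $\Omega_Y\subset E_m$ be nonempty convex compact sets, and put $\Omega=\Omega_X\times\Omega_Y$. Throughout, $f(X,Y)$ is concave in $X$, convex in $Y$, and twice continuously differentiable on $\Omega$ (the method itself uses second derivatives). We seek a **saddle point** $(\bar X,\bar Y)\in\Omega$, that is, a point with

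$$f(X,\bar Y)\le f(\bar X,\bar Y)\le f(\bar X,Y)\qquad\text{for all }(X,Y)\in\Omega .$$

Write $Z=(X,Y)$, with subscripts on $f$ denoting derivatives, and put

$$G(Z)=(f_X,\,-f_Y),\qquad H(Z)=\max_{W\in\Omega}\langle G(Z),W-Z\rangle . \tag{1}$$

Let $\theta(Z)$ be any maximizer in (1), and let $r(Z)=\theta(Z)-Z=(u,v)$. Then

$$H=\psi-\varphi,\qquad \psi=\langle f_X,u\rangle\ge0,\qquad \varphi=\langle f_Y,v\rangle\le0 .$$

The functions $\psi,\varphi$ are those of [1]. (The text of [1] uses $H$ without defining it. We read it as $\psi-\varphi$, which produces the coefficients $A_k,B_k,C_k$ given there.) The function $H$ is Lipschitz, being a maximum of functions with a common Lipschitz constant.

Call $\bar Z$ **regular** if the maximizer in (1) at $\bar Z$ is unique. In the setting adopted in [1], every point is regular. Since $\Omega$ is compact and a limit of maximizers is a maximizer,

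$$r(Z)\to r(\bar Z)\quad\text{as } Z\to\bar Z,\ \text{ if }\bar Z\text{ is regular}, \tag{2}$$

however the maximizers are chosen.

The following criterion is standard.

**Theorem 1.** *The saddle points are the zeros of $H$. A zero $\bar Z$ of $H$ is the only one if $\bar Z$ is regular or if $f$ is strictly concave-convex.*

**Proof.** At a saddle point the first-order conditions give $H=0$. Conversely, let $H(\bar Z)=0$. By concavity and convexity, for every $Z\in\Omega$,

$$f(X,\bar Y)-f(\bar X,Y)\le\langle G(\bar Z),Z-\bar Z\rangle\le0, \tag{3}$$

so $\bar Z$ is a saddle point. If also $H(Z)=0$, interchanging $Z$ and $\bar Z$ shows that both inequalities in (3) are equalities. The second equality says that $Z$, like $\bar Z$, is a maximizer in (1) at $\bar Z$. In the regular case this forces $Z=\bar Z$. In the strictly concave-convex case the first equality does so. ∎

**2°.** Take any $Z,Z'\in\Omega$. The point $\theta(Z')$ is admissible in the maximum defining $H(Z)$, so

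$$H(Z)\ge\langle G(Z),Z'-Z\rangle+\langle G(Z),r(Z')\rangle .$$

Subtracting $H(Z')=\langle G(Z'),r(Z')\rangle$, we obtain the inequality on which the proofs rest:

$$\langle G(Z),Z'-Z\rangle\le H(Z)-H(Z')+\langle G(Z')-G(Z),\,r(Z')\rangle . \tag{4}$$

Let $J$ be the Jacobian matrix of $G$. For $r=(u,v)$ and $d=(au,bv)$, multiplying out gives

$$\langle Jd,r\rangle=aA+(b-a)B-bC, \tag{5}$$

where

$$A=\langle u,f_{XX}u\rangle\le0,\qquad B=\langle u,f_{XY}v\rangle,\qquad C=\langle v,f_{YY}v\rangle\ge0 .$$

We first apply these relations to the continuous method ([1], Theorem 3). This result is not needed in 3°.

**Theorem 2.** *Let $Z(t)\in\Omega$, $t\ge0$, be locally absolutely continuous and satisfy $\dot Z=r(Z)$ almost everywhere, with any choice of maximizers. Then $H(Z(t))\le e^{-t}H(Z(0))$. If $f$ is strictly concave-convex, then $Z(t)$ tends to the unique saddle point.*

**Proof.** The function $h(t)=H(Z(t))$ is Lipschitz. Apply (4) to $Z(t-\tau)$ and $Z(t)$, divide by $\tau$, and let $\tau\to+0$. For almost every $t$ this gives

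$$h=\langle G,r\rangle\le-\dot h+\langle Jr,r\rangle\le-\dot h,$$

by (5) with $a=b=1$. Hence $e^th(t)$ does not increase. Every limit point of $Z(t)$ is therefore a zero of $H$, and Theorem 1 applies. ∎

**3°.** We turn to the discrete method of [1], starting from any $Z_1\in\Omega$. Given $Z_k$, compute $r(Z_k)=(u_k,v_k)$ and the corresponding value $B_k$ of $B$. Put

$$d_k=\begin{cases}(\tfrac12u_k,\;v_k),&B_k<0,\\[2pt](u_k,\;\tfrac12v_k),&B_k\ge0.\end{cases} \tag{6}$$

The next point $Z_{k+1}$ minimizes $H$ on the segment $\{Z_k+td_k:\ 0\le t\le1\}\subset\Omega$. Write $H_k=H(Z_k)$. If $H_k=0$, a saddle point has been reached and we put $Z_{k+1}=Z_k$.

In both cases of (6), $d_k=(au_k,bv_k)$ with $a,b\ge\frac12$ and $(b-a)B_k\le0$. Since $\langle G,d\rangle=a\psi-b\varphi$, and by (5),

$$\langle G(Z_k),d_k\rangle\ge\tfrac12H_k,\qquad \langle J(Z_k)d_k,\,r(Z_k)\rangle\le0 . \tag{7}$$

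**Theorem 3.** *If some limit point $\bar Z$ of $\{Z_k\}$ is regular, then $Z_k\to\bar Z$, and $\bar Z$ is the unique saddle point of $f$ on $\Omega$. In particular, if $\theta$ is single-valued on $\Omega$, as in [1], the method converges to the saddle point from every initial point.*

**Proof.** The sequence $H_k\ge0$ is nonincreasing, so $\delta_k=H_k-H_{k+1}\to0$. Put

$$t_k=\min\{1,\ \sqrt{\delta_k}+1/k\},\qquad Z_k'=Z_k+t_kd_k .$$

Then $t_k\to0$ and $\delta_k/t_k\to0$, and $H(Z_k')\ge H_{k+1}$ by the choice of $Z_{k+1}$. Apply (4) to $Z_k,Z_k'$, divide by $t_k$, and use the first inequality in (7):

$$\frac12H_k\le\frac{\delta_k}{t_k}+\left\langle\frac{G(Z_k')-G(Z_k)}{t_k},\ r(Z_k')\right\rangle . \tag{8}$$

Pass to a subsequence along which $Z_k\to\bar Z$. The $d_k$ are bounded, so $Z_k'\to\bar Z$ too. The difference quotient in (8) is $J(Z_k)d_k+o(1)$ because $J$ is continuous, and $r(Z_k')=r(Z_k)+o(1)$ by (2). The second inequality in (7) therefore bounds the right side of (8) by $o(1)$.

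Thus $H(\bar Z)=0$ and, by monotonicity, the whole sequence $H_k$ tends to zero. Every limit point of $\{Z_k\}$ is then a zero of $H$, and equals $\bar Z$ by Theorem 1. ∎

**Corollary.** *Let $\Omega_X,\Omega_Y$ be strictly convex and $f$ strictly concave-convex, with no assumption of regularity. Then either $Z_k$ tends to the saddle point, or exactly one of $f_X,f_Y$ vanishes at each limit point of $\{Z_k\}$.*

Indeed, a limit point at which neither gradient vanishes is regular. If both vanish at a limit point, then $H_k\to0$ and Theorem 1 applies.

**4°.** The second alternative of the Corollary does occur, even when every iterate is regular and uniquely determined. Take

$$f=-2X^2+\tfrac12Y^2+6Y,\qquad \Omega_X=[-1,1],\qquad \Omega_Y=[0,2].$$

The only saddle point is $(0,0)$. We have $B=0$ and

$$H=4|X|+4X^2+Y^2+6Y .$$

For $X\ne0$ the maximizer is unique, namely $\theta=(-\operatorname{sign}X,\,0)$. We show that a step of the method preserves the condition

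$$0<|X|\le Y-1\le\tfrac14 . \tag{9}$$

Let (9) hold and put $\xi=|X|$. The point $Z+td$ has coordinates $(-s\operatorname{sign}X,\ y)$, where

$$s=t(1+\xi)-\xi,\qquad y=Y\Bigl(1-\frac t2\Bigr)=Y\,\frac{2+\xi-s}{2(1+\xi)} .$$

Along this segment $H$ is strictly convex in $t$. For $s\ge0$ its right derivative is

$$D=4(1+2s)(1+\xi)-Y(y+3).$$

At $s=0$ we have $Y\ge1+\xi$ and $y\ge1+\xi/2>1$, so $D<0$. At $s=\frac15$ we have $D\ge\frac{28}5-\frac54\cdot\frac{17}4>0$. Hence the unique minimizer satisfies $0<s<\frac15$ and $D=0$. Multiplying the last equation by $y/Y$ gives

$$y(y+3)=2(1+2s)(2+\xi-s)>4+6s-4s^2>(1+s)(4+s).$$

Therefore $1+s<y\le Y$, and (9) holds at the new point.

Starting from $(\frac14,\frac54)$, we thus have $Y_k>1$ for all $k$, and the iterates do not approach the saddle point.

The example extends to all dimensions. Take a unit vector $e\in E_m$, the balls $\|X\|\le1$ and $\|Y-e\|\le1$, and $f=-2\|X\|^2+\frac12\|Y\|^2+6\langle e,Y\rangle$. If $\|X_1\|=\frac14$ and $Y_1=\frac54e$, the iterates $X_k$ and $Y_k$ stay on fixed lines and obey the formulas above.

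**5°.** The same argument covers the whole-space methods of [1], 2°. Assume, as there, that $-f_{XX}$ and $f_{YY}$ are positive definite on $E_n\times E_m$. Put $F=\frac12\|G\|^2$, and assume that the set $M$ on which $F$ does not exceed its initial value is bounded. Let $\mu>0$ be a lower bound on $M$ for the eigenvalues of both matrices. Now take $r=(u,v)=G$. (This reverses the signs printed in equation (7) and in the coefficient $B_k$ of [1], 2°, as is needed for descent.)

Along $\dot Z=G(Z)$, formula (5) gives $\dot F=\langle JG,G\rangle\le-2\mu F$. So the trajectory stays in $M$ and $F\to0$.

For the discrete method, minimize $F$ along the ray with direction (6), and replace (4) by

$$0\le\tfrac12\|G(Z')-G(Z)\|^2=F(Z)-F(Z')+\langle G(Z')-G(Z),G(Z')\rangle .$$

By (5), $\langle J(Z_k)d_k,G(Z_k)\rangle\le-\mu F(Z_k)$. The proof of Theorem 3, with $F$ in place of $H$, then gives $\mu F(Z_k)\le o(1)$ along a convergent subsequence, so $F(Z_k)\to0$.

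In both cases every limit point is a zero of $G$. By the argument using (3), it is the unique saddle point.

**Remark.** The rule (6) and the sign computation (5) are due to Dem'yanov [1]. The function $H$ is now known as the gap function [3]. The argument indicated in [1] expands $H$ with a remainder that is uniform in $k$. The usual way to complete such an argument is to differentiate $H$ by Danskin's theorem [4], and then either estimate the remainder or apply a general convergence theorem for descent methods [5]. Inequality (8) replaces these steps: we use no derivative of $H$, no modulus of continuity of $\theta$, and no lower bound on the actual step. Inequality (4) is the elementary half of Danskin's argument, and comparison with a trial step is a customary device. The simplification lies in seeing that these two suffice. Methods for saddle points are also surveyed in [2], whose full text was not available to us for comparison.

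The closest recent results concern equal steps in $X$ and $Y$ and do not cover the method of 3°. Gidel, Jebara and Lacoste-Julien [6] obtain a linear rate for strongly convex sets and nonvanishing partial gradients, using Lipschitz continuity of $\theta$. Hough [7] treats vanishing nonsummable steps on arbitrary convex compact sets by means of differential inclusions. His one-step estimate for strongly convex sets is akin to (4). The decay estimate in Theorem 2 is known ([8]; [7], Lemma 2). Stalling of an exact line search at a tie was observed for matrix games in [9]; in the example of 4° no tie ever occurs.
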